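# Dependency Grammar Learning from Unparsed Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic dependency grammars are a standard model of unsupervised parsing, and they are usually fitted by local search. The known moment estimator requires a word to have the same preferences on its left and on its right. We give a polynomial-time algorithm that allows arbitrary left and right preferences. Every syntactic category must form a one-word sentence with inverse-polynomial probability. The categories may be hidden, provided that they have anchor words and satisfy a rank condition. For grammars without valence, we determine exactly which ones generate the same sentence distribution, and we learn that distribution with no genericity assumption. For the dependency model with valence, the guarantee holds under a separation condition, which is met after randomly perturbing two stopping probabilities per category. The method uses a ratio normalization that places the words in a simplex and splits the moment equations into systems of constant size.

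## 1 Introduction

A dependency grammar builds a sentence by letting each word attach dependents on its two sides. Recovering the grammar from sentences alone has been studied since Carroll and Charniak [3]. Two basic models are the grammatical bigrams of Paskin [18] and the dependency model with valence (DMV) of Klein and Manning [14]. Their likelihoods are not concave, because the tree is hidden and changes from sentence to sentence.

Hsu, Kakade and Liang [11] asked which parsing models are identifiable and which can be estimated efficiently. For Paskin's model they verified generic local identifiability numerically. Their estimator covers the special case in which the left and right attachment matrices coincide, the root distribution is stationary, and the matrix is generic. They left open the general estimation problem and the analysis of the DMV.

We approach both models through moments of short sentences, and recover hidden categories with an idea that Duan, Ke and Wang [8] used for Markov chains. Dividing the rows of a low-rank matrix by a suitable positive column turns a cone into a simplex, whose vertices are the anchors. Here that column consists of the probabilities of one-word sentences. The division has a second effect in a grammar: each normalized moment involves only the categories that occur in it.

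**Our contributions.**

1. We classify all valence-free grammars with a given sentence distribution, assuming positive root probabilities. The only ambiguity is an explicit left–right reversal, and sentences of length at most five determine everything else.
2. We learn every such grammar in polynomial time and total variation distance. This includes grammars at or near a non-identifiable point.
3. We extend the guarantee to the DMV when $2r$ stopping probabilities are perturbed, where $r$ is the number of categories. The $2r^2$ attachment probabilities remain arbitrary, and may be zero.
4. With anchor words, both results apply to untagged text.

**Connection to literature.** The closest work is [11], which also uses moments of short sentences. Spectral learning of head automata [16] needs observed trees. Branch and bound [10] has no polynomial running time guarantee, and empirical risk minimization for probabilistic grammars is NP-hard in general [7]. Clark and Fijalkow [6] prove consistency for anchored context-free grammars of restricted ambiguity, without a finite-sample bound. Parley, Cagnetta and Wyart [17] analyze random layered grammars with observed root labels. To our knowledge, no polynomial-time guarantee was available for either of our models.

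The anchor and ratio techniques are due to [1, 8, 12, 13], and [20] applied anchors to tagging. We also use grammar generating series [5], renormalization of weighted grammars [4], and the exponential transform from Markov's moment problem [15]. The classification and the passage from local to global solutions are new.

## 2 Dependency Model with Anchor Words

There are $r$ categories, called *tags*, and $p$ words. The root receives a tag drawn from $\pi$. A node with tag $h$ emits the word $v$ with probability $O_{vh}$.

With probability $s_h^\rightarrow$ the node has no right dependent. Otherwise it draws right dependents independently from a distribution $A^\rightarrow_{h\cdot}$, and stops after each one with probability $t_h^\rightarrow$. Its left side is generated independently from $s_h^\leftarrow,A_{h\cdot}^\leftarrow,t_h^\leftarrow$. Dependents are expanded recursively and placed outward from their head. We observe only the resulting words. The tags are *visible* if $O=I$.

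On each side, either $s,t\in(0,1)$ or $s=t=1$. Let $\rho_h$ and $\lambda_h$ be the odds ratio $\frac{(1-t)s}{t(1-s)}$ on the right and on the left, with value $1$ when $s=t=1$. The grammar is *valence-free* if all these ratios equal $1$. Define

$$
\nu_h=\pi_hs_h^\leftarrow s_h^\rightarrow,\qquad V_{vh}=O_{vh}\nu_h,\qquad
P_{hd}=\frac{(1-s_h^\rightarrow)t_h^\rightarrow A^\rightarrow_{hd}}{s_h^\rightarrow\pi_d},\qquad
Q_{dh}=\frac{(1-s_h^\leftarrow)t_h^\leftarrow A^\leftarrow_{hd}}{s_h^\leftarrow\pi_d}.
$$

In both $P_{ij}$ and $Q_{ij}$, tag $i$ is on the left. The head is $i$ in $P_{ij}$ and $j$ in $Q_{ij}$. Write $\theta=(P,Q,\rho,\lambda)$ and $F=P+Q$.

Give the first right arc of a head the weight $P_{hd}$, and each later one the weight $\rho_hP_{hd}$. Left arcs have weights $Q_{dh}$ and $\lambda_hQ_{dh}$. The probability of a tree is then the product of its arc weights and of one entry of $V$ per node. Let $g_\theta(h_1\cdots h_m)$ be the sum, over all projective trees on this tag string, of the product of the arc weights. Then

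$$
\mathbb P(v_1\cdots v_m)=\sum_{h_1,\dots,h_m}V_{v_1h_1}\cdots V_{v_mh_m}\;g_\theta(h_1\cdots h_m).\tag{1}
$$

We write $\|\theta-\tilde\theta\|$ for the largest difference between corresponding arc weights. Reading sentences backwards gives the *mirror* grammar $(Q^\top,P^\top,\lambda,\rho)$.

**Definition 1 (Anchor word).** A word $v$ is an anchor of the tag $h$ if $O_{vh}$ is the only nonzero entry in row $v$ of $O$.

## 3 An Unsupervised Grammar Induction Algorithm

*Insight 1: Dividing by one-word probabilities produces a simplex.*

Let row $v$ of a matrix $X$ list $\mathbb P(v)$, then all $\mathbb P(vu)$, then all $\mathbb P(uv)$. Since $g(i)=1$ and $g(ij)=F_{ij}$,

$$X=VB,\qquad B=[\mathbf 1,\;FV^\top,\;F^\top V^\top].$$

Divided by its first coordinate, a row of $X$ becomes a convex combination of the rows of $B$. Anchor words give the vertices. We thereby obtain $B$, then $V$, and then $g$ from (1).

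*Insight 2: The normalized moments are local.*

On strings over a set $K$ of tags, $g_\theta$ depends only on the restriction $\theta|K$. For bounded $|K|$, fitting $\theta|K$ is a problem in boundedly many unknowns. Its solution need not be unique, so separate fits may be incompatible.

*Insight 3: Without valence, compatibility is a 2-SAT problem.*

Summing the seven trees on three tags gives

$$g(ijk)=F_{ij}F_{jk}+F_{ik}^2-(F_{ik}-P_{ij})(F_{ik}-Q_{jk}).\tag{2}$$

We will show that the weights between two tags are determined up to swapping $P$ and $Q$. Since $F$ is observed, (2) links only two of these binary choices.

The algorithm receives a bound $\Lambda\ge2$, specified in Section 4. The *misfit* of a parameter on $K$ is the maximum of $|g-\hat g|$ over strings on $K$ of length at most five. A *fit* on $K$ minimizes the misfit subject to $P_{ij},Q_{ij}\in[0,\Lambda^2]$. Without valence we fix $\rho=\lambda=1$. With valence we require $\rho_i,\lambda_i\in[1/\Lambda,\Lambda]$ and $1/\Lambda$-separation (Definition 3).

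> **Algorithm 1: Learning a dependency grammar.**
>
> **Input:** $n$ sentences, $r$, $\Lambda$.
>
> 1. Estimate $V$ and $g$.
>    - (i) Form $\hat X$ from empirical frequencies. Take the rows whose first coordinate is at least $1/(2\Lambda^2)$, and divide each by that coordinate.
>    - (ii) Find $r$ vertices by successive projection [9], and stack them as $\hat B$. Let $\hat V$ be the positive part of $\hat X\hat B^+$. With visible tags, use instead the diagonal matrix of one-word frequencies.
>    - (iii) For $m\le5$, obtain $\hat g$ by applying $(\hat V^+)^{\otimes m}$ to the frequencies of sentences of length $m$.
> 2. Compute a fit on every set of one or two tags.
> 3. Assemble $\hat\theta$.
>    - *Without valence.* Each set $\{i,j\}$, including $i=j$, has two candidates: its fit, and its fit with $P,Q$ swapped. The chosen candidate supplies the weights indexed by $ij$ and $ji$. Charge each candidate its misfit. Charge each triple the absolute residual in (2), using $\hat g$ for $g$ and $F$. Minimize the largest charge.
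>    - *With valence.* Take the off-diagonal entries of $\hat P,\hat Q$ from the pair fits. For each $i$, choose $j,k\ne i$ maximizing $\hat P_{ij}$ and $\hat Q_{ki}$. Take $\hat P_{ii},\hat Q_{ii},\hat\rho_i,\hat\lambda_i$ from a fit on $\{i,j,k\}$, or on $\{i\}$ if $r=1$.
>
> **Output:** the weights $(\hat V,\hat\theta)$.

**Remark** *(Running time).* Each fit is a semialgebraic problem of bounded dimension and degree. It can be solved in polynomial time [19] and rounded to precision $1/n$, which does not affect our bounds. For each of the $O(r^3)$ possible thresholds in Step 3, forbidding larger charges is a 2-SAT instance. The total time is polynomial in $\Lambda$ and the size of the sample.

## 4 Main Statistical Results

We observe $n$ independent sentences and use the following conditions.

- (a) The numbers $r$, $p$ and the expected sentence length are at most $\Lambda$.
- (b) For every tag, $\nu_h\ge1/\Lambda$ and $\rho_h,\lambda_h\in[1/\Lambda,\Lambda]$.
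- (c) Either the tags are visible, or every tag has an anchor with $O_{vh}\ge1/\Lambda$ and $\sigma_r([\mathbf 1,F,F^\top])\ge1/\Lambda$.

Condition (b) says that each tag occasionally forms a sentence alone. The rank condition in (c) is used only to recover hidden tags.

### 4.1 Identifiability of valence-free grammars

**Definition 2 (Reversible set).** A nonempty set $\mathcal C$ of tags is reversible if:

1. its members have no dependents outside it, that is, $P_{ik}=Q_{ki}=0$ for $i\in\mathcal C$, $k\notin\mathcal C$;
2. for each $k\notin\mathcal C$, neither $P_{ki}$ nor $Q_{ik}$ depends on $i\in\mathcal C$;
3. on $\mathcal C\times\mathcal C$, one of $P,Q$ is a positive constant, and the other is block diagonal with constant blocks for some partition of $\mathcal C$.

*Reversing* $\mathcal C$ swaps $P$ and $Q$ on $\mathcal C\times\mathcal C$.

A reversible set is the set of possible dependents of any of its members. Distinct reversible sets are therefore disjoint.

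**Theorem 1 (Classification).** *For two valence-free grammars with visible tags and positive root probabilities, the following are equivalent.*

1. *They give the same probability to every sentence of length at most five.*
2. *They have the same $\nu$, and one parameter $\theta$ arises from the other by reversing some reversible sets.*
3. *They have the same sentence distribution.*

For example, let $Q$ be constant and $P$ diagonal, with positive values. Swapping them leaves the sentence distribution unchanged. Here $F$ is invertible, so anchors and full rank do not identify all parameters, in contrast to the Markov setting of [8].

### 4.2 Statistical guarantees of grammar learning

Below, $\varepsilon_n=\Lambda^Cn^{-c}$, where $C,c>0$ are absolute constants. Hidden tags are recovered up to a permutation. Dividing the output tree weights by their sum gives a grammar of the same type as the true one (Appendix C.3). We denote its sentence distribution by $\hat{\mathbb P}$.

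**Theorem 2 (Error bounds without valence).** *Suppose the grammar is valence-free, (a)–(c) hold, and $n\ge\Lambda^C$. With probability at least $1-1/n$,*

$$\|\hat{\mathbb P}-\mathbb P\|_1\le\varepsilon_n,\qquad\|\hat V-V\|_{\max}\le\varepsilon_n .$$

*Moreover, $\theta$ and $\hat\theta$ are within $\varepsilon_n$ of two parameters related by reversals.*

For valence, let $[u;\ell]$ denote the interval $[u-\ell,u]$. For all $i,j$, put

$$I_{ij}=[\rho_iP_{ii};\,P_{ij}],\qquad J_{ij}=[\lambda_jQ_{ij};\,Q_{ij}].$$

**Definition 3 (Separation).** A parameter is $\gamma$-separated if it and its mirror satisfy the following for all $i$ and all $j\ne i$.

- (S1) The endpoints of $I_{ii}$ are at distance at least $\gamma P_{ii}$ from those of $J_{ii}$.
- (S2) The endpoints of $J_{ij}$ are at distance at least $\gamma Q_{ij}$ from those of $I_{ij}$, $I_{ii}$ and $J_{ii}$.
- (S3) $|\rho_i(P_{ij}-P_{ii})+\lambda_j(Q_{ij}-Q_{jj})|\ge\gamma|P_{ij}-P_{ii}|$.

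These gaps are relative, so zero and tiny weights are allowed.

**Theorem 3 (Error bounds with valence).** *Suppose (a)–(c) hold, $\theta$ is $1/\Lambda$-separated, and $n\ge\Lambda^C$. With probability at least $1-1/n$, we have $\|\hat{\mathbb P}-\mathbb P\|_1\le\varepsilon_n$, and $V$ and all arc weights between distinct tags are recovered within $\varepsilon_n$.*

*If also $\max_{j\ne i}\max(P_{ij},Q_{ji})\ge1/\Lambda$ for every $i$, then $\|\hat\theta-\theta\|\le\varepsilon_n$, and the $\ell_1$ bound holds for the joint law of words, tags and parse trees.*

**Theorem 4 (Separation is typical).** *Fix any positive root distribution, any attachment distributions, and any probabilities $s\ge s_0$. On the sides with $s<1$, draw the probabilities $t$ independently from densities bounded by $M$. Then $\theta$ is $\gamma$-separated with probability at least $1-52r^2M\gamma/s_0$.*

These results have three limits. The exponents come from the Łojasiewicz inequality and are not computed. Tags that can never be roots are not covered. With valence, the non-separated parameters remain open.

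## 5 Application to the Fixed-Length Model

The model DEP-I of [11] has visible tags. Given a length $m$, it chooses uniformly among the $T_m$ projective trees, and fills in the tags using $\pi,A^\leftarrow,A^\rightarrow$. With $P_{hd}=A^\rightarrow_{hd}/\pi_d$, $Q_{dh}=A^\leftarrow_{hd}/\pi_d$ and $\rho=\lambda=1$,

$$g_\theta(h_1\cdots h_m)=\frac{T_m\,\mathbb P(h_1\cdots h_m\mid m)}{\pi_{h_1}\cdots\pi_{h_m}}.$$

Suppose $\min_h\pi_h\ge1/\Lambda$ and we have $n$ sentences of each length up to five. This formula estimates $g$, which is all that Appendix C.2 needs. Steps 2–3 thus recover both attachment matrices in the sense of Theorem 2.

If $A^\leftarrow=A^\rightarrow$, then $P=Q^\top$ and every reversal is trivial. That submodel is therefore identifiable for every positive $\pi$, without the stationarity and genericity assumed in [11].

## References

[1] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

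[2] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] G. Carroll, E. Charniak. Two experiments on learning probabilistic dependency grammars from corpora. Technical report, Brown University, 1992.

[4] Z. Chi. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 1999.

[5] N. Chomsky, M.-P. Schützenberger. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*, 1963.

[6] A. Clark, N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 2020.

[7] S. Cohen, N. Smith. Empirical risk minimization for probabilistic grammars: sample complexity and hardness of learning. *Computational Linguistics*, 2012.

[8] Y. Duan, Z. T. Ke, M. Wang. State aggregation learning from Markov transition data. NeurIPS, 2019.

[9] N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE TPAMI*, 2014.

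[10] M. Gormley, J. Eisner. Nonconvex global optimization for latent-variable models. ACL, 2013.

[11] D. Hsu, S. Kakade, P. Liang. Identifiability and unmixing of latent parse trees. NIPS, 2012.

[12] J. Jin. Fast community detection by SCORE. *Annals of Statistics*, 2015.

[13] Z. T. Ke, M. Wang. Using SVD for topic modeling. *JASA*, 2024.

[14] D. Klein, C. Manning. Corpus-based induction of syntactic structure: models of dependency and constituency. ACL, 2004.

[15] M. Krein, A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

[16] F. Luque, A. Quattoni, B. Balle, X. Carreras. Spectral learning for non-deterministic dependency parsing. EACL, 2012.

[17] J. Parley, F. Cagnetta, M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. ICML, 2026.

[18] M. Paskin. Grammatical bigrams. NIPS, 2001.

[19] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. *Journal of Symbolic Computation*, 1992.

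[20] K. Stratos, M. Collins, D. Hsu. Unsupervised part-of-speech tagging with anchor hidden Markov models. *TACL*, 2016.

# Appendices

## A Preliminaries

**Notations.** Absolute constants $C,c$ may change from line to line. A quantity is *small* if it is at most $\Lambda^Cn^{-c}$. All weights are nonnegative. Two parameters *agree* if their functions $g$ coincide on strings of length at most five. We write $Z(V,\theta)$ for the total weight of all trees.

Let $Y_h$ be the generating series of trees rooted at $h$, in noncommuting variables $x_1,\dots,x_r$. The coefficients of $\sum_hY_h$ are the values of $g$, and

$$
Y_h=L_h\Big(\sum_iQ_{ih}Y_i\Big)\,x_h\,R_h\Big(\sum_kP_{hk}Y_k\Big),\qquad
L_h(z)=1+\frac z{1-\lambda_hz},\quad R_h(z)=1+\frac z{1-\rho_hz}.\tag{A.1}
$$

**Preliminary lemmas.** Lemmas A.1 and A.2 are proved in Appendix D. The other two are quoted.

**Lemma A.1.** *Fix $i$, and put $a=P_{ii}$ and $b=Q_{ii}$. Let $y=\sum_{m\ge1}g(i^m)x^m$, and let $y'$ be the same series in $x'$.*

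*(i) Set $\varphi([u;\ell])=\frac{1-(u-\ell)y}{1-uy}$. For every $j$,*

$$\sum_{m\ge0}g(i^mj)x^m=\varphi(I_{ij})\,\varphi(J_{ij}).$$

*(ii) Without valence and for $j\ne i$, we have $\sum_{m,m'\ge0}g(i^mji^{m'})x^mx'^{m'}=\Psi/D$, where*

$$D=1-(a+b)(y+y')+ab(y^2+yy'+y'^2),$$

$$\Psi=\frac{N}{(1-Q_{ij}y)(1-P_{ji}y')},\qquad N=D+P_{ij}y(1-by)+Q_{ji}y'(1-ay').$$

**Lemma A.2.** *(i) Under (a) and (b), $Z((1+\kappa)^2V,\theta)\le2$ for some $\kappa\in[\Lambda^{-C},1]$.*

*(ii) Let $(V,\theta)$ be any weights satisfying this inequality for some $\kappa\in(0,1]$. Suppose $r,p\le\Lambda$, the column sums of $V$ are at least $1/\Lambda$, and $\rho_h,\lambda_h\le2\Lambda$. Put $\eta_0=\kappa\Lambda^{-C}$. If $(V',\theta')$ is entrywise within $\eta\le\eta_0$ of $(V,\theta)$ in $V$ and in arc weights, then $Z((1+\kappa)V',\theta')\le2$, and the tree weights differ by at most $2\eta/\eta_0$ in $\ell_1$.*

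**Lemma A.3** (Łojasiewicz inequality; [2, Theorem 2.6.6 and Proposition 2.6.2]). *Let $\phi,\psi\ge0$ be continuous semialgebraic functions on a closed semialgebraic set, with $\phi=0$ wherever $\psi=0$. Then $\phi(z)\le C(1+\|z\|)^C\psi(z)^c$ for constants depending only on the set and the functions.*

We apply this only to a fixed finite list of problems, each on at most six tags, treating $\Lambda$ as a coordinate when needed. The constants are therefore absolute.

**Lemma A.4** ([9, Theorem 3]). *Let the $r$ rows of $B$ have norm at most $H$, and let $\sigma=\sigma_r(B)>0$. Take a finite subset of their convex hull that contains all $r$ rows, and perturb each point by at most $\eta\le c\sigma^3/(\sqrt rH^2)$. Successive projection returns the rows, up to order, with error at most $C\eta H^2/\sigma^2$.*

## B Proof of Identifiability

### B.1 Two tags without valence

Call a pair $\{i,j\}$ of distinct tags *constant* if both $P$ and $Q$ are constant on $\{i,j\}^2$. Call it *left split* if $Q$ is a positive constant there and $P_{ij}=P_{ji}=0$. Define *right split* by exchanging $P$ and $Q$.

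**Lemma B.1.** *Let $\theta,\tilde\theta$ be valence-free parameters on $\{1,2\}$ that agree. Then $\{P_{ii},Q_{ii}\}=\{\tilde P_{ii},\tilde Q_{ii}\}$ for each $i$. If an off-diagonal weight differs, then the pair is constant or split, and $\tilde\theta$ is obtained by swapping $P$ and $Q$.*

*Proof.* The parameters share $F$. Put $a=P_{11}$ and $b=Q_{11}$. By (2), $g(111)=2(a+b)^2-ab$, which gives the first claim.

The parameters therefore share $y$ and $D$ in Lemma A.1(ii), taken with $(i,j)=(1,2)$. Clearing denominators in $\Psi-\tilde\Psi$ gives a polynomial of total degree at most four. Its coefficients vanish through degree four, so $\Psi=\tilde\Psi$.

We first show, for either parameter, that

$$Q_{12}\ne\tilde Q_{12},\ Q_{12}>0\ \Longrightarrow\ Q_{11}=Q_{12}=Q_{21},\quad\Psi=\frac{1-(a-P_{12})y-ay'}{1-P_{21}y'}.\tag{B.1}$$

Under the hypothesis, $1-Q_{12}y$ must divide

$$N=(1-by)(1-(a-P_{12})y)+(Q_{21}-a-b+aby)\,y'+a(b-Q_{21})\,y'^2 .$$

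Set $y=1/Q_{12}$. If $a>0$, the last two coefficients give $Q_{21}=b$ and $by=1$. If $a=0$, the first two give the same conclusions, because $1+P_{12}y>0$. Substitution proves (B.1). Applying it to the mirrors, with the tags exchanged, gives

$$P_{12}\ne\tilde P_{12},\ P_{12}>0\ \Longrightarrow\ P_{22}=P_{12}=P_{21}.\tag{B.2}$$

Now name the tags and parameters so that $q:=Q_{12}>\tilde Q_{12}$. Then $\tilde q:=\tilde P_{12}>P_{12}$. By (B.1) and (B.2), $b=Q_{21}=q$ and $\tilde P_{21}=\tilde P_{22}=\tilde q$. This setup is preserved by the symmetry that takes mirrors, exchanges the tags, and exchanges the parameters.

*Case 1: $\tilde Q_{12}>0$.* By (B.1), $\tilde b=\tilde Q_{12}=\tilde Q_{21}<q$. Hence $\tilde b=a>0$, $\tilde a=q$, and

$$\tilde\Psi=\frac{1-(q-\tilde q)y-qy'}{1-\tilde qy'}.$$

Since $P_{21}+q=\tilde q+a$, we have $P_{21}\ne\tilde q$. The denominator of $\tilde\Psi$ must therefore divide its numerator, which forces $\tilde q=q$. Thus $P_{12}=P_{21}=a$, and (B.2) gives $P_{22}=a$. Finally, $\tilde P_{22}=q\ne a$ gives $Q_{22}=q$. The pair is constant and swapped.

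*Case 2: $P_{12}>0$.* The symmetry reduces this to Case 1.

*Case 3: $\tilde Q_{12}=P_{12}=0$.* Here $\tilde q=q$. At $y'=0$, the identity $\Psi=\tilde\Psi$ reads

$$1-ay=(1-\tilde by)(1-(\tilde a-q)y).$$

So $\tilde b(\tilde a-q)=0$. Since $\{\tilde a,\tilde b\}=\{a,q\}$ and $q>0$, we get $\tilde a=q$ and $\tilde b=a$. The symmetry gives $Q_{22}=q$.

Substitution now yields $\tilde\Psi=1-ay-(a-\tilde Q_{21})y'$. But $\Psi=(1-ay-ay')/(1-P_{21}y')$ is a polynomial only if $P_{21}=0$. Then $\tilde Q_{21}=0$ too. The pair is left split and swapped. ∎

### B.2 Many tags without valence

Say that $\tilde\theta$ is *locally matched* to $\theta$ if two conditions hold. First, $\tilde g=g$ on strings of length at most three. Second, for every $i\ne j$, the off-diagonal weights of $\tilde\theta|\{i,j\}$ belong to some two-tag parameter that agrees with $\theta|\{i,j\}$.

**Lemma B.2.** *If $\tilde\theta$ is locally matched to $\theta$, then they are related by reversals.*

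*Proof.* Call $(i,j)$ *moved* if $\tilde P_{ij}\ne P_{ij}$. By Lemma B.1 this relation is symmetric, and a moved pair of distinct tags is constant or split.

On such a pair, $\tilde\theta$ equals the swap of $\theta$ on the diagonal as well. Indeed, these two parameters share $F$, the off-diagonal weights, and the values $g(iij),g(jii)$. By (2), these values determine $\tilde P_{ii}$, because one of $\tilde P_{ij},\tilde Q_{ji}$ is positive.

Equation (2) gives three rules.

- (R1) If $(i,j)$ is moved and $(j,k)$ is not, then $F_{ik}=Q_{jk}$.
- (R2) If $(j,k)$ is moved and $(i,j)$ is not, then $F_{ik}=P_{ij}$.
- (R3) If $\tilde\theta$ swaps both pairs, then $F_{ik}(Q_{ij}-P_{ij}+P_{jk}-Q_{jk})=Q_{ij}P_{jk}-P_{ij}Q_{jk}$.

Form the graph of moved pairs, with loops allowed. Let $\mathcal C$ be a component containing an edge or a loop. It suffices to show that $\mathcal C$ is reversible and is swapped by $\tilde\theta$.

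*Step 1: Tags outside $\mathcal C$.* Let $(i,j)$ be moved, and let $k$ be adjacent to neither $i$ nor $j$. Rule (R1) gives $F_{ik}=Q_{jk}$ and $F_{jk}=Q_{ik}$. By nonnegativity, $P_{ik}=P_{jk}=0$ and $Q_{ik}=Q_{jk}$. Similarly, (R2) gives $Q_{ki}=Q_{kj}=0$ and $P_{ki}=P_{kj}$. Connectivity yields the first two properties in Definition 2. This finishes the case $|\mathcal C|=1$.

*Step 2: Unmoved pairs inside $\mathcal C$.* Let $1,2,3$ be distinct, with $(1,2),(2,3)$ moved and $(1,3)$ unmoved. Rules (R1) and (R2) give

$$P_{13}=Q_{31}=F_{12}>0,\qquad Q_{13}=P_{31}=F_{23}>0.$$

By (R1) on $(1,1,3)$, the loop $(1,1)$ is unmoved. It is also swapped, so $P_{11}=Q_{11}$. The moved pair $\{1,2\}$ thus cannot be constant. It is split, with $P_{11}=Q_{11}=F_{12}$. Likewise $\{2,3\}$ is split, with $P_{33}=Q_{33}=F_{23}$.

Apply (R3) to $(1,2,3)$, using $F_{13}=F_{12}+F_{23}$. Splits of opposite types would give $(F_{12}+F_{23})^2=F_{12}F_{23}$, which is impossible. Splits of the same type give $F_{12}=F_{23}$. So all eight weights on $\{1,3\}$ are equal and positive.

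There is no induced path $1,2,3,4$, since Step 1 for the edge $(3,4)$ would give $P_{31}=0$. Hence every pair in $\mathcal C$ is constant or split, $F>0$ on $\mathcal C\times\mathcal C$, and $\tilde\theta$ swaps $P,Q$ there.

*Step 3: Block structure.* If no pair is split, both matrices are constant on $\mathcal C\times\mathcal C$ and we are done. Otherwise, by symmetry, let $\{i,j\}$ be left split with $Q_{ij}=q$. For any other $k\in\mathcal C$, we have $Q_{ik},Q_{jk}\in\{0,q\}$, and (R3) gives

$$F_{ik}(q+P_{jk}-Q_{jk})=qP_{jk}.$$

If $Q_{jk}=0$, this implies $F_{ik}<\min(q,F_{jk})$. Then $Q_{ik}=0$, and exchanging $i,j$ gives $F_{jk}<F_{ik}$, a contradiction. So $Q_{ik}=Q_{jk}=q$, and the equation becomes $P_{ik}P_{jk}=0$.

Every tag of $\mathcal C$ therefore lies in a left split pair with value $q$. Repeating the argument for those pairs shows that $Q\equiv q$ on $\mathcal C\times\mathcal C$. Any pair with $P_{jk}>0$ is then constant. Finally, $P_{ij}=0$ implies $P_{ik}P_{jk}=0$ for distinct $i,j,k$. Thus $P$ is block diagonal with constant blocks. ∎

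**Proof of Theorem 1.** Statement 3 implies statement 1. Statement 1 gives equal $\nu$ and agreeing parameters, so Lemma B.2 yields statement 2.

It remains to show that a reversal preserves $g$. By symmetry, suppose $Q\equiv q$ on $\mathcal C\times\mathcal C$, and $P$ has blocks $\mathcal B$ with values $a_{\mathcal B}$. Put $W_{\mathcal B}=\sum_{h\in\mathcal B}Y_h$ and $W=\sum_{\mathcal B}W_{\mathcal B}$. By (A.1),

$$\sum_{h\in\mathcal B}x_h=(1-qW)\,W_{\mathcal B}\,(1-a_{\mathcal B}W_{\mathcal B}).$$

The conjugates $W'_{\mathcal B}=(1-qW)W_{\mathcal B}(1-qW)^{-1}$ still sum to $W$, and satisfy

$$\sum_{h\in\mathcal B}x_h=(1-a_{\mathcal B}W'_{\mathcal B})\,W'_{\mathcal B}\,(1-qW).$$

These are the equations of the reversed grammar. They determine a solution without constant term degree by degree, so reversal preserves $W$. The equations for the other tags involve $\mathcal C$ only through $W$. Hence $\sum_hY_h$ is unchanged. ∎

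### B.3 Grammars with valence

**Lemma B.3.** *(i) One-tag parameters that agree have the same series $y$.*

*(ii) Let $\theta,\tilde\theta$ agree, have positive odds ratios, and be $\gamma$-separated with $\gamma>0$. For $i\ne j$, they share $P_{ij}$ and $Q_{ij}$. If $P_{ij}>0$ they share $\rho_i$, and if $Q_{ji}>0$ they share $\lambda_i$. In either case they share all four arc weights from $i$ to itself.*

*Proof.* Two quotients of quadratics in $y$ are equal if their expansions coincide through $y^4$. Lemma A.1(i) with $j=i$ therefore determines $y/x$ as a function of $y$. This proves (i).

The same argument determines $\varphi(I_{ij})\varphi(J_{ij})$ for every $j$. Since

$$\log\varphi(I)=\sum_{m\ge0}y^{m+1}\int_Iu^m\,du,$$

it determines $\mathbf 1_{I_{ij}}+\mathbf 1_{J_{ij}}$ almost everywhere. By (S1) and (S2), no jumps of this function cancel. So, for each $(i,j)$, the parameters share the right endpoints, and separately the left endpoints, of the nondegenerate intervals among $I_{ij},J_{ij}$.

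Fix $i\ne j$, and abbreviate $P=P_{ij}$, $Q=Q_{ij}$, $a=P_{ii}$. The number $\tilde\rho_i\tilde a$ is zero or a right endpoint of $I_{ii}$ or $J_{ii}$. If $Q>0$, (S2) shows that it differs from $\lambda_jQ$. That endpoint must then equal $\tilde\lambda_j\tilde Q$. Exchanging the parameters and taking mirrors, we obtain in all cases

$$\tilde\lambda_j\tilde Q=\lambda_jQ,\qquad\tilde\rho_i\tilde P=\rho_iP.\tag{B.3}$$

If $P>0$, the remaining right endpoint gives $\tilde\rho_i\tilde a=\rho_ia$.

If $PQ=0$, then (B.3) and $\tilde P+\tilde Q=P+Q$ give $\tilde P=P$. Suppose $PQ>0$ and $\tilde P\ne P$. The left endpoints must be exchanged, both here and in the mirror:

$$\rho_ia-\tilde P=(\lambda_j-1)Q,\qquad\lambda_jQ_{jj}-\tilde Q=(\rho_i-1)P.$$

Adding gives $\rho_i(P-a)+\lambda_j(Q-Q_{jj})=0$, so $P=a$ by (S3). It follows that $\tilde a=\tilde P>0$. The left endpoint of $\tilde I_{ii}$ is then $(\lambda_j-1)Q$, and it must be an endpoint of $I_{ii}$ or $J_{ii}$. This contradicts (S2).

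Thus $\tilde P=P$ and $\tilde Q=Q$. If $P>0$, we get $\tilde\rho_i=\rho_i$ and then $\tilde a=a$. Subtracting $\mathbf 1_{I_{ii}}$ determines $Q_{ii}$ and $\lambda_iQ_{ii}$. The case $Q_{ji}>0$ follows by taking mirrors. ∎

## C Proof of Statistical Guarantees

### C.1 Normalization and vertex hunting

The empirical sentence distribution has expected $\ell_2$ error at most $n^{-1/2}$. By McDiarmid's inequality, its error is at most $(1+\sqrt{\log n})/\sqrt n$ with probability at least $1-1/n$. We work on this event.

Condition (b) bounds the entries of $P,Q$ by $\Lambda^2$. With hidden tags, the anchor rows of $V$ form a diagonal matrix with diagonal entries at least $\Lambda^{-2}$. Hence

$$\sigma_r(V)\ge\Lambda^{-2},\qquad\sigma_r(B)\ge\Lambda^{-3},\qquad\|B\|_2\le\Lambda^C.$$

Step 1(i) retains these anchors, and every retained row has small error after division. By Lemma A.4, $\hat B-B$ is small after relabeling. The singular value bounds then make $\hat V-V$, $\hat V^+-V^+$ and $\hat g-g$ small. With visible tags these conclusions are immediate.

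The true restriction is feasible in every fitting problem. Each fit therefore has small misfit.

### C.2 From local to global error bounds

**Lemma C.1.** *Let $\theta,\hat\theta$ be valence-free. Suppose that, whenever $|K|\le6$, their restrictions to $K$ are within $\eta$ of parameters $\theta^K,\tilde\theta^K$ related by reversals. Then $\theta,\hat\theta$ are within $Cr^2\eta$ of parameters related by reversals.*

*Proof.* Choose $\tau\in(\eta,Cr^2\eta]$ at distance more than $\eta$ from all $4r^2$ weights of $\theta,\hat\theta$. In all the global and local parameters, replace the weights below $\tau$ by zero. Each local parameter stays within $\eta$ of its global counterpart, and now has the same zero pattern.

The local pairs are still related by reversals. If the positive constant of a reversed set survives, the set stays reversible. Otherwise each surviving block of the other matrix becomes a reversible set.

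Call $(i,j)$ *active* if $\theta$ and $\hat\theta$ differ by more than $2\eta$ in $P_{ij}$ or $Q_{ij}$. For an active pair, put

$$\mathcal C=\{k:P_{ik}+Q_{ki}>0\}.$$

Whenever $K\supseteq\{i,j\}$, the tags $i,j$ lie in a reversed set of $\theta^K$. The zero pattern identifies this set as $\mathcal C\cap K$. We can include any four further tags in $K$, which gives the following facts.

- Every member of $\mathcal C$ has dependent set exactly $\mathcal C$. So the sets obtained from different active pairs are equal or disjoint.
- For $l\notin\mathcal C$ and $k\in\mathcal C$, both $|P_{lk}-P_{li}|$ and $|Q_{kl}-Q_{il}|$ are at most $2\eta$.
- One of $P,Q$ has no zero on $\mathcal C\times\mathcal C$, since otherwise some $K$ would contain a zero of each. That matrix is constant there to within $2\eta$.
- The support of the other matrix is symmetric and transitive on $\mathcal C$. Its entries on each block are constant to within $2\eta$.
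- On $\mathcal C\times\mathcal C$, the parameter $\hat\theta$ is within $2\eta$ of the swap of $\theta$.

For each such set, make the approximate equalities among the weights of $\theta$ exact. A weight is changed only by the set containing its dependent, and zeros stay zero, so there are no conflicts. Call the result $\theta^\circ$, and reverse all these sets to obtain $\tilde\theta^\circ$. Every active pair lies inside one of the sets. Both required distance bounds follow. ∎

**Lemma C.2.** *Without valence, $\theta$ and $\hat\theta$ are at small distance from parameters related by reversals.*

*Proof.* By Lemma A.3, each fit and the corresponding true restriction are at small distance from two parameters that agree. For a two-tag set, Lemma B.1 says that these have equal off-diagonal weights or are swaps of each other. Choose the fit in the first case and its swap in the second. Choose likewise for one-tag sets.

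The chosen candidates have small misfit, and they supply weights at small distance from the truth. All their charges are small. The same is therefore true of the minimizing choice in Step 3.

Fix $K$ with $|K|\le6$. Apply Lemma A.3 with $\theta|K$ and the candidates selected within $K$ as variables. Let $\psi$ be the sum of the discrepancies in the definition of local matching, with the selected pair candidates as witnesses. Let $\phi$ be the distance from $(\theta|K,\hat\theta|K)$ to the semialgebraic set of pairs related by reversals.

Lemma B.2 shows that $\psi=0$ implies $\phi=0$. Since $\psi$ is small, so is $\phi$. Lemma C.1 finishes the proof. ∎

**Lemma C.3.** *Under the hypotheses of Theorem 3, the arc weights between distinct tags have small error. Also, $\theta,\hat\theta$ are at small distance from parameters $\theta^\circ,\tilde\theta^\circ$ that have the same $g$ and odds ratios at most $2\Lambda$. Under the additional hypothesis of Theorem 3, $\|\hat\theta-\theta\|$ is small.*

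*Proof.* For a fit $\tilde\theta$, let $e_i$ be its largest error among the four arc weights from $i$ to itself. Lemmas A.3 and B.3 give a small $\eta$ such that every fit satisfies

$$|\tilde P_{ij}-P_{ij}|+|\tilde Q_{ij}-Q_{ij}|+P_{ij}|\tilde\rho_i-\rho_i|+Q_{ji}|\tilde\lambda_i-\lambda_i|+(P_{ij}+Q_{ji})e_i\le\eta$$

for all distinct $i,j$ in its tag set.

The tag $j$ selected for $i$ satisfies $P_{il}\le P_{ij}+2\eta$ for all $l\ne i$. Hence $P_{il}|\hat\rho_i-\rho_i|\le(1+2\Lambda)\eta$. The left side is analogous. This proves the first claim.

If $\max_{l\ne i}\max(P_{il},Q_{li})\ge\sqrt\eta$, then the fit used for $i$ has $e_i\le2\sqrt\eta$. Under the additional hypothesis this holds for every tag, which proves the last claim.

For each remaining tag $i$, set its weights toward other dependents to zero in $\theta$. By Lemma A.3, its true and estimated vectors $(P_{ii},Q_{ii},\rho_i,\lambda_i)$ are at small Euclidean distance from two one-tag parameters that agree. Insert the first to form $\theta^\circ$ and the second to form $\tilde\theta^\circ$.

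By Lemma B.3(i), each such tag has the same series $Y_i$ under both parameters. All other equations (A.1) are identical. So the functions $g$ coincide. ∎

### C.3 Main results

**Proof of Theorems 2 and 3.** The parameter bounds were proved above. In both settings we have $\theta^\circ,\tilde\theta^\circ$ with the same $g$, at small distance from $\theta,\hat\theta$. Without valence, equality of $g$ follows from the proof of Theorem 1.

By Lemma A.2, the tree weights of $(V,\theta^\circ)$ are at small $\ell_1$ distance from the truth, and $Z((1+\kappa)V,\theta^\circ)\le2$. By (1), the weights $(V,\tilde\theta^\circ)$ give the same sentence weights and satisfy the same inequality.

Since $(1+\kappa/3)^2\le1+\kappa$, Lemma A.2(ii) applies again at $(V,\tilde\theta^\circ)$. The sentence weights of $(\hat V,\hat\theta)$ are therefore at small $\ell_1$ distance from $\mathbb P$. Normalizing at most doubles this error. When $\|\hat\theta-\theta\|$ is small, one application of Lemma A.2 gives the bound for tagged trees.

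Finally, we write the normalized weights as a grammar. Let $\hat Y_h$ be the total output weight of trees rooted at $h$, and put $z_h=\sum_d\hat P_{hd}\hat Y_d$. Take

$$\pi_h\propto\hat Y_h,\quad O_{vh}\propto\hat V_{vh},\quad A^\rightarrow_{hd}\propto\hat P_{hd}\hat Y_d,\quad s_h^\rightarrow=1/\hat R_h(z_h),\quad t_h^\rightarrow=1-\hat\rho_hz_h,$$

and likewise on the left. The factors $\hat Y_h$ telescope along every tree, and the odds ratios are unchanged. Iterating (A.1) from zero for $k$ rounds computes $\hat Y$ within $2(1+\kappa/3)^{-k}$, because every omitted tree has more than $k$ nodes. ∎

**Proof of Theorem 4.** Consider (S2). Let $s,t$ belong to the left side of $j$, and put $w=A^\leftarrow_{ji}/\pi_i$. If $s=1$ or $w=0$, there is nothing to prove. Otherwise the endpoints of $J_{ij}$ are $w(1-t)$ and $w(1-t/s)$, and $Q_{ij}\le w/s_0$.

The other three intervals do not depend on this $t$. Conditional on the remaining variables, each of the twelve inequalities thus fails with probability at most $2M\gamma/s_0$.

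The same argument with $t_i^\rightarrow$ handles (S1). It also handles (S3). There, with $w=A^\rightarrow_{ij}/\pi_j-A^\rightarrow_{ii}/\pi_i$, we have $\rho_i(P_{ij}-P_{ii})=w(1-t_i^\rightarrow)$ and $|P_{ij}-P_{ii}|\le|w|/s_0$. Including the mirror, there are at most $26r^2$ inequalities. A union bound completes the proof. ∎

## D Technical Proofs

**Proof of Lemma A.1.** Equation (A.1) gives $y/x=L_i(by)R_i(ay)$, which is (i) for $j=i$.

Let $j\ne i$. Let $U_i,U_j$ count the trees that contain exactly one $j$ and otherwise only $i$, rooted at $i$ and at $j$ respectively. Mark each $i$ to the left of $j$ by $x$, and each $i$ to its right by $x'$. Then $U_j=L_j(Q_{ij}y)R_j(P_{ji}y')$.

Suppose the root is $i$ and $j$ lies in the subtree of a right dependent. That dependent contributes $aU_i+P_{ij}U_j$. The root and its left side contribute $xL_i(by)=y/R_i(ay)$. The other right dependents contribute $(1-\rho_iay)^{-1}(1-\rho_iay')^{-1}$. Treating the left side in the same way gives

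$$U_i=\alpha(aU_i+P_{ij}U_j)+\beta(bU_i+Q_{ji}U_j),$$

$$\alpha=\frac y{(1-(\rho_i-1)ay)(1-\rho_iay')},\qquad\beta=\frac{y'}{(1-(\lambda_i-1)by')(1-\lambda_iby)}.$$

Therefore

$$U_i+U_j=U_j\Big(1+\frac{\alpha P_{ij}+\beta Q_{ji}}{1-a\alpha-b\beta}\Big).$$

At $y'=0$, the last factor is $1+P_{ij}y/(1-\rho_iay)=\varphi(I_{ij})$, and $U_j=\varphi(J_{ij})$. This proves (i). For (ii), set the odds ratios to one and note that $(1-ay')(1-by)(1-a\alpha-b\beta)=D$. ∎

**Proof of Lemma A.2.** (i) Let $\ell_h$ be the expected size of a tree rooted at $h$, and let $G$ be the mean offspring matrix. Then $\ell=\mathbf 1+G\ell$ and $\ell_h\le\Lambda/\pi_h\le\Lambda^2$.

Condition (b) gives $1/t\le1+\Lambda^2$, so offspring counts have geometric tails with rate at least $\Lambda^{-C}$. For $0\le u\le\Lambda^{-C}$, the offspring generating function $f_h$ therefore satisfies

$$f_h(\mathbf 1+u)\le1+(Gu)_h+\Lambda^C\|u\|_\infty^2.$$

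Take $u=2\delta\ell$, with $\delta$ a sufficiently small inverse power of $\Lambda$. Then $(1+\delta)f_h(\mathbf 1+u)\le1+u_h$. Induction on depth gives $\mathbb E(1+\delta)^{\text{length}}\le1+2\delta\Lambda\le2$. Take $\kappa=\delta/3$.

(ii) Let $Y$ be the vector of total weights for $((1+\kappa)^2V,\theta)$. Then $\sum_hY_h\le2$, and the factors $L_h,R_h$ in (A.1) are at most $2\Lambda$. With $z=\sum_dP_{hd}Y_d$,

$$(1-\rho_hz)^{-1}=1+\rho_h(R_h-1)\le1+4\Lambda^2,$$

and similarly on the left.

Raise every arc weight and every entry of $V$ by $\eta_0$. Evaluated at $Y$, the factors $L_h,R_h$ and the column sums of $V$ each grow by a factor of at most $1+\Lambda^{C'}\eta_0$. By the choice of $\eta_0$, their product grows by at most $1+\kappa$. So $Y$ is a supersolution of the raised system, even with an additional factor $1+\kappa$ per node. Its total weight is at most $2$, which proves the first claim.

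Let $T(\eta)$ be the total weight after raising all weights by $\eta$. For each tree, the difference between its weights under $(V',\theta')$ and $(V,\theta)$ is at most the increase caused by this raising. The function $T$ is a power series with nonnegative coefficients, and hence convex. The total difference is therefore at most

$$T(\eta)-T(0)\le\frac{\eta}{\eta_0}\,T(\eta_0)\le\frac{2\eta}{\eta_0}.\qquad∎$$
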